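# How Many Conformal Credal Sets Does It Take to Contain the Truth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction turns a sample into a credal set, and it has been proposed that federated sites aggregate these sets by taking their convex hull. We determine when the hull contains the law of the data, that is, when none of its worst-case expected losses understates the true one. Let $m$ sites hold $n$ i.i.d. observations each. For a shared fixed score without ties, the distance from the true law to the hull has exactly the distribution of the distance from a Dirichlet process to a hull of imprecise Dirichlet models. The containment probability is $\Phi\big((m-2\log n)/\sqrt{6\log n}\big)+o(1)$, uniformly in $m$, whereas pooling the same data gives $1/(mn+1)$. For Full Conformal Prediction with the distance-to-the-mean score and spherical Gaussian data in $\mathbb R^d$, the same limit holds when $d\ge3$. When $d\le2$, half as many sites are needed, and the probability is $\Phi\big((m-\log n)/\sqrt{3\log n}\big)+o(1)$.

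## 1. Introduction

Conformal Prediction (CP) builds prediction regions with finite-sample coverage [21]. Cella and Martin [7] showed that it also determines a credal set, meaning a closed convex set of probabilities. The regions can be recovered from this set, both for Full CP [6] and for Split CP [8].

Caprio [5] expresses this recovery as a factorization of morphisms and proposes two uses for the credal set. It supplies worst-case expected losses [5, Section 3.3]. It can also be shared in place of raw data: sites holding credal sets $\mathcal M_1,\dots,\mathcal M_m$ form
$$\mathcal M_{\rm agg}=\overline{\rm co}\,(\mathcal M_1\cup\dots\cup\mathcal M_m).$$
It is noted in [5, Section 5.2] that $\mathcal M_{\rm agg}$ contains the true law whenever one of the $\mathcal M_j$ does.

How often does $\mathcal M_{\rm agg}$ contain the true law? With a fixed score and $n$ observations, a single $\mathcal M_j$ contains it with probability $1/(n+1)$, so the argument above needs on the order of $n$ sites. We show that logarithmically many suffice, and we find the exact threshold.

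**Contributions.** We prove three results.

- *An exact identity.* For a shared fixed score, the distance from the true law to $\mathcal M_{\rm agg}$ has the same distribution as its counterpart in a Dirichlet process model, for all $m$ and $n$ (Theorem 2).
- *A distribution-free threshold.* Containment sets in at $2\log n$ sites, with a Gaussian window of width $\sqrt{6\log n}$ (Theorem 4).
- *A dimension dichotomy.* For the distance-to-the-mean score of [5, Section 2.1 and Example 1] and spherical Gaussian data, the threshold is $2\log n$ in dimension at least three, and $\log n$ in dimensions one and two (Theorem 8).

To our knowledge, this question has not been studied. Training-conditional guarantees for CP [3, 20], including federated ones [14], concern the coverage of regions, while containment in the hull concerns all bounded losses at once. The closest statistical idea is the HulC [16], which covers a finite-dimensional parameter by the hull of independent estimates.

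The closest mathematical work is on convex hulls of random walks. Kabluchko, Vysotsky and Zaporozhets [15] computed the probability that such a hull contains the origin, and found a Gaussian window in logarithmic dimension. Bolotin and Zaporozhets [4] removed symmetry and general position by expressing that probability through sums over the cycles of a random permutation. The discrete step of our Lemma 3 is a variant of their identity. Our problem asks whether a hull avoids an orthant, for skewed lattice paths, so the formulas of [15] do not apply. The main work is to evaluate the cycle representation in growing dimension, precisely enough to resolve the window, and then to treat a data-dependent score.

Section 2 gives background. Sections 3, 4 and 5 prove the three results in order, and Section 6 lists open questions.

## 2. Background

### 2.1. Conformal Credal Sets

Let $(Y,\Sigma_Y)$ be a measurable space, and let $\Delta_Y$ be its finitely additive probabilities, with the weak$^\star$ topology. A non-conformity measure is a function $\psi:Y^n\times Y\to\mathbb R$ that is symmetric in its first argument. Given data $y^n$ and a candidate $y=y_{n+1}$, the conformal transducer is
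$$\pi(y)=\frac1{n+1}\#\{i\le n+1:\psi(y^{n+1}_{-i},y_i)\ge\psi(y^n,y)\}.$$
Its credal set is $\{Q\in\Delta_Y:Q(A)\le\sup_A\pi\text{ for all }A\in\Sigma_Y\}$, with $\sup\emptyset=0$. We assume the following throughout.

**(i)** The observations $\mathcal Y_{ji}$, $j\le m$, $i\le n$, are i.i.d. with a countably additive law $P$. Site $j$ computes $\pi_j$ and $\mathcal M_j$ from $\mathcal Y_{j1},\dots,\mathcal Y_{jn}$, using a common $\psi$.

All our transducers attain the value $1$. They can therefore be written as
$$\pi_j=\frac1{n+1}\Big(1+\sum_{i=1}^n\mathbb 1_{B_{ji}}\Big),\qquad\emptyset\ne B_{j1}\subseteq\dots\subseteq B_{jn}.\tag{1}$$

### 2.2. Aggregation

Let $S_m$ be the simplex of probability vectors $w=(w_1,\dots,w_m)$. Each $\mathcal M_j$ is nonempty, compact and convex, so $\mathcal M_{\rm agg}=\bigcup_{w\in S_m}\sum_jw_j\mathcal M_j$. Our object of study is
$$q_{m,n}=\mathbb P(P\in\mathcal M_{\rm agg}).$$
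By the Hahn–Banach theorem, $P\in\mathcal M_{\rm agg}$ if and only if
$$\mathbb E_P\,\ell\le\max_{j\le m}\sup_{Q\in\mathcal M_j}\mathbb E_Q\,\ell\quad\text{for every bounded measurable loss }\ell.\tag{2}$$

Write $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The next lemma is a quantitative form of the classical description of the core of a belief function [11].

**Lemma 1 (Distance to the Hull).** *For any functions $\pi_j$ of the form (1),*
$$\min_{Q\in\mathcal M_{\rm agg}}d_{\rm TV}(P,Q)=\min_{w\in S_m}\max_{A\in\Sigma_Y}\Big[\frac1{n+1}\sum_jw_j\#\{i:B_{ji}\subseteq A\}-P(A)\Big].$$

*Proof.* Fix $w$ and call the inner maximum $D$. It is attained at a possibly empty union of sets $B_{ji}$. If $Q_j\in\mathcal M_j$, then $Q_j(A^c)\le1-\#\{i:B_{ji}\subseteq A\}/(n+1)$. Hence $d_{\rm TV}(P,\sum_jw_jQ_j)\ge D$.

Conversely, set $B_{j,n+1}=Y$ and give each pair $(j,i)$, $i\le n+1$, the supply $w_j/(n+1)$. Give each atom $E$ of the algebra generated by the $B_{ji}$ the capacity $P(E)$. Allow $(j,i)$ to ship to the atoms inside $B_{ji}$. By the max-flow min-cut theorem, a total mass $1-D$ can be shipped.

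Spread the mass sent to $E$ according to $P(\cdot\mid E)$, and put the unshipped mass of $(j,i)$ at any point of $B_{ji}$. Normalizing gives probabilities $Q_{ji}$ carried by $B_{ji}$, chosen arbitrarily when $w_j=0$. Their averages $Q_j$ over $i$ satisfy
$$Q_j(A)\le\frac{\#\{i\le n+1:B_{ji}\cap A\ne\emptyset\}}{n+1}=\sup_A\pi_j.$$
Finally, $\sum_jw_jQ_j$ and $P$ have a common part of mass $1-D$. ∎

**Remark 1 (The closed-set convention).** In [5], the constraints defining $\mathcal M_j$ are imposed only on closed sets. For a metric space with its Borel sets, the maximum above is approached by open $A$, by outer regularity of $P$. Lemma 1 and our theorems then hold under either convention.

### 2.3. Stochastic Geometry

We write $\Phi$ for the standard normal distribution function, $x_\pm$ for positive and negative parts, and ${\rm Bin}(k)$ for a binomial variable with $k$ trials and success probability $1/2$. Inequalities between vectors are coordinatewise. "With high probability" (w.h.p.) means with probability tending to one.

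**Stick-breaking.** A stick-breaking of an interval of length $\ell$ repeatedly cuts off an independent uniform fraction of what remains. If $r_k$ is the length left after $k\ge1$ cuts, the numbers $\log(\ell/r_k)$ form a unit-rate Poisson process. The length of the $k$th piece has the law of $r_k$. Two facts follow.

- **(S1)** The lengths of the pieces have intensity $dx/x$ on $(0,\ell)$.
- **(S2)** As $\ell/x\to\infty$, the number $K$ of pieces of length at least $x$ is asymptotically normal with mean and variance $\log(\ell/x)$.

For (S2), let $K'=\#\{k\ge1:r_k\ge x\}$, which is Poisson. Then $K\le K'+1$ and $\mathbb EK=\mathbb EK'$, so $\mathbb E|K'+1-K|=1$.

**Cones.** Let $\mathcal C\subseteq\mathbb R^m_+$ be a nonzero polyhedral cone, with metric projection $\Pi_{\mathcal C}$. Let $G$ be a $k\times m$ standard Gaussian matrix and $g\in\mathbb R^m$ a standard Gaussian vector. Set $\gamma_k(\mathcal C)=\mathbb P(Gw=0\text{ for some }w\in\mathcal C\cap S_m)$. We use three formulas:
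$$\gamma_k(\mathbb R^m_+)=\mathbb P({\rm Bin}(m-1)\ge k),\tag{3}$$
$$\sum_{k\ge0}\gamma_k(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}g\|^2+\tfrac12,\tag{4}$$
$$\mathbb P(Gw\ge0\text{ for some }w\in\mathcal C\cap S_m)=\mathbb E\,\gamma_{{\rm Bin}(k)}(\mathcal C).\tag{5}$$

Formula (3) is Wendel's theorem [23]. For (4), the conic intrinsic volumes $v_i$ of $\mathcal C$ satisfy $\gamma_k=2(v_{k+1}+v_{k+3}+\cdots)$ and $\sum_i iv_i=\mathbb E\|\Pi_{\mathcal C}g\|^2$ [1, Section 5]. Sum over $k$ and use $\gamma_0=1$.

Formula (5) is due to Cover [9] for the orthant. In general, a linear function $f$ on a convex set $W$ satisfies
$$\mathbb 1[f\ge0\text{ somewhere}]+\mathbb 1[f\le0\text{ somewhere}]=\mathbb 1[W\ne\emptyset]+\mathbb 1[f=0\text{ somewhere}].$$
The rows of $G$ are independent and symmetric. So each inequality may in turn be dropped or made an equality, according to a fair coin, without changing the probability.

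## 3. Conformal Aggregation as a Dirichlet Process Problem

### 3.1. Setup

Consider the following condition, which describes sites that calibrate a common pretrained model.

**(ii)** *Shared fixed score.* We have $\psi(y^n,y)=s(y)$ for a measurable $s$ whose law under $P$ has no atoms.

A *uniform array* is a family $(V_{ji})_{j\le m,i\le n}$ of independent uniform variables on $[0,1]$. Its row order statistics are $V_{j(i)}$. For an interval $I$ and $w\in S_m$, put
$$N_j(I)=\#\{i:V_{ji}\in I\},\qquad N_w=\sum_jw_jN_j,\qquad\xi_w(I)=N_w(I)-(n+1)|I|.$$
We abbreviate the argument $(0,t]$ to $t$. Call $w$ *feasible on* $T\subseteq[0,1]$ if $\xi_w(t)\le0$ for all $t\in T$.

Now let $\widetilde P$ be a Dirichlet process on $[0,1]$ with concentration $1$ and uniform base measure. Thus $\widetilde P$ has i.i.d. uniform atoms, whose weights are the lengths in an independent stick-breaking of $(0,1]$ [18]. Given $\widetilde P$, draw $X_{ji}$ i.i.d. from it. Walley's imprecise Dirichlet model of strength one [22] assigns to site $j$ the predictive credal set
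$$\mathcal D_j=\Big\{\frac1{n+1}\Big(R+\sum_{i=1}^n\delta_{X_{ji}}\Big):R\text{ a probability on }[0,1]\Big\}.$$
Let $\mathcal D_{\rm agg}$ be the convex hull of $\bigcup_j\mathcal D_j$.

### 3.2. Main Result

**Theorem 2 (A Conformal–Dirichlet Identity).** *Under (i) and (ii), for all $m,n\ge1$,*
$$d_{\rm TV}(P,\mathcal M_{\rm agg})\overset{d}{=}d_{\rm TV}(\widetilde P,\mathcal D_{\rm agg}).$$
*In particular, $q_{m,n}=\mathbb P(\widetilde P\in\mathcal D_{\rm agg})$, whatever $P$ and $s$ are.*

The proof uses one lemma, which we state in the generality needed later. Its discrete step is a variant of [4], and the passage to stick-breaking is familiar from the study of convex minorants [17].

**Lemma 3 (From Paths to Sticks).** *Let $W\subseteq S_m$ be a nonempty polytope and $0\le a\le b\le1$. Let $(I_k)$ and $(I'_k)$ be stick-breakings of $(0,a]$ and $(b,1]$, independent of each other and of the array. Then*
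$$\min_{w\in W}\ \sup_{t\in[0,a]\cup[b,1]}\xi_w(t)\ \overset d=\ \min_{w\in W}\max\Big\{\sum_k\xi_w(I_k)_+,\ \sum_k\xi_w(I'_k)_--1\Big\}.$$
*Hence the probability that some $w\in W$ is feasible on $[0,a]\cup[b,1]$ equals the probability that some $w\in W$ satisfies*
$$\xi_w(I_k)\le0\ \text{ for all }k,\qquad\sum_k\xi_w(I'_k)_-\le1.\tag{6}$$

*Proof.* Spitzer's combinatorial lemma [19, Theorem 2.2] states the following. For real $x_1,\dots,x_L$, as $\sigma$ runs over all permutations, the two quantities
$$\max_{0\le k\le L}\sum_{l\le k}x_{\sigma(l)}\qquad\text{and}\qquad\sum_{\text{cycles }\gamma\text{ of }\sigma}\Big(\sum_{l\in\gamma}x_l\Big)_+$$
take the same values with the same multiplicities.

Cut each of $(0,a]$ and $(b,1]$ into $L$ equal cells. Apply the lemma to the values of $\xi_w$ on the left cells. Apply it also to the values of $-\xi_w$ on the right cells, listed from right to left, noting that $\xi_w(t)=-\xi_w((t,1])-1$.

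Fix $u\in\mathbb R$. For permutations $\sigma,\sigma'$ of the two groups of cells, let $W_{\sigma\sigma'}$ consist of those $w\in W$ for which the left maximum is at most $u$ and the right maximum is at most $u+1$. Define $W^\circ_{\sigma\sigma'}$ in the same way from the cycle expressions. These sets are polytopes, and Spitzer's lemma gives
$$\sum_{\sigma,\sigma'}\mathbb 1_{W_{\sigma\sigma'}}=\sum_{\sigma,\sigma'}\mathbb 1_{W^\circ_{\sigma\sigma'}}.$$
The Euler characteristic is a linear functional that equals $1$ on the indicator of every nonempty polytope [2, Section I.7]. So the two families have equally many nonempty members.

Take expectations and use the exchangeability of the cells within each group. This proves the claimed identity with $t$ restricted to the grid, and with the pieces replaced by consecutive runs of cells whose sizes are the cycle lengths of uniform permutations.

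These lengths can be generated as $\ell_k=\lceil U_k(L-\ell_1-\dots-\ell_{k-1})\rceil$, with $U_k$ independent and uniform. As $L\to\infty$, the endpoints of the runs converge almost surely to those of a stick-breaking. Their lengths therefore converge in $\ell^1$, and the index of the run containing a given observation is eventually constant. So the right side converges, uniformly in $w$. On the left, rounding $t$ up to the grid loses at most $(n+1)/L$. ∎

*Proof of Theorem 2.* The variables $V_{ji}=P\{y:s(y)\le s(\mathcal Y_{ji})\}$ form a uniform array. The sets $B_{ji}$ are sublevel sets of $s$, so they form one chain, and $P(B_{ji})=V_{j(i)}$. Lemma 1 gives, almost surely,
$$(n+1)\,d_{\rm TV}(P,\mathcal M_{\rm agg})=\min_{w\in S_m}\sup_{t\in[0,1]}\xi_w(t).\tag{7}$$

On the Dirichlet side, let the $k$th atom of $\widetilde P$ have weight $|I_k|$, and let $X_{ji}$ be that atom when $V_{ji}\in I_k$. Then $\sum_jw_j\mathcal D_j$ consists of the probabilities that dominate $\nu_w=(n+1)^{-1}\sum_{j,i}w_j\delta_{X_{ji}}$. Its distance from $\widetilde P$ is the mass of $(\nu_w-\widetilde P)_+$, attained by any probability between $\nu_w$ and $\nu_w\vee\widetilde P$. Thus
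$$(n+1)\,d_{\rm TV}(\widetilde P,\mathcal D_{\rm agg})=\min_{w\in S_m}\sum_k\xi_w(I_k)_+.$$
Apply Lemma 3 with $a=b=1$. ∎

### 3.3. Implications

Theorem 2 is an exact finite-sample link between conformal, Bayesian and imprecise prediction. It complements the asymptotic link of [5, Section 4].

For one site the answer follows from a classical result. Daniels' theorem [10] says that the uniform empirical distribution function stays below the line $\lambda t$ with probability $1-1/\lambda$, for $\lambda\ge1$. Taking $\lambda=(n+1)/n$ in (7) gives $q_{1,n}=1/(n+1)$. If the sites pooled their data, the resulting credal set would contain $P$ with probability only $1/(mn+1)$.

## 4. A Sharp Threshold for the Number of Sites

### 4.1. Setup

Call $w\in S_m$ *flat* if $\max_jw_j\le(\log m)/m$. Put
$$T_1=[1-m^{-20},1],\qquad T_2=[0,m^{-20}]\cup T_1.$$
We work in the following regime.

**(iii)** *Critical window.* For fixed $\beta\in\{1,2\}$ and $z\in\mathbb R$, we have $m=\beta\log n+(z+o(1))\sqrt{3\beta\log n}$ as $n\to\infty$.

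Once the sticks are fixed, we will be left with $m$ independent multinomial vectors $(N_{jk})_k$, each with $n$ trials and cell probabilities $p_k$. These will satisfy the next condition.

**(iv)** The cells fall into three groups:

- one *reference* cell, with $p_0\ge1/\log m$;
- a set $\mathcal R$ of $K\le2m$ *regular* cells, with $m^{20}/n\le p_k\le2m^{-20}$;
- a set $\mathcal E$ of $r\le\log^2m$ *exceptional* cells, with $np_k\ge m^{-0.6}/2$.

Write $Z_{kj}=(N_{jk}-np_k)/\sqrt{np_k}$. Let $Z_{\mathcal R}$ and $Z_{\mathcal E}$ be the matrices formed by the regular and the exceptional rows.

### 4.2. Main Result

**Theorem 4 (The Threshold Is $2\log n$).** *Under (i) and (ii),*
$$\lim_{n\to\infty}\ \sup_{m\ge1}\left|q_{m,n}-\Phi\Big(\frac{m-2\log n}{\sqrt{6\log n}}\Big)\right|=0.$$

We prove a stronger statement, which Section 5 also needs.

**Proposition 5 (Feasible Weights).** *Under (iii), a uniform array satisfies the following.*

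*(a) The probability that some $w\in S_m$ is feasible on $T_\beta$ is at most $\Phi(z)+o(1)$.*

*(b) The probability that some flat $w$ is feasible on $[1-\beta/2,1]$ is at least $\Phi(z)-o(1)$.*

Two lemmas prepare the proof. In both, limits are taken as $m\to\infty$, uniformly under (iv).

**Lemma 6 (Regular Cells Are Gaussian).** *Under (iv), the counts can be coupled with a $K\times m$ standard Gaussian matrix $G$, independent of $Z_{\mathcal E}$, so that w.h.p. all entries of $Z_{\mathcal R}-G$ have absolute value at most $m^{-5}$.*

*Proof.* At each site, generate the exceptional counts first and then the regular counts one at a time. When cell $k$ is reached, let $q\ge p_0$ be the total probability of the cells not yet generated. Given the past, $N_{jk}$ is binomial with parameters $n'$ and $p'=p_k/q$, where $n'$ is itself binomial with parameters $n$ and $q$.

Generate $N_{jk}$ as the conditional quantile transform of a fresh standard normal $G_{kj}$. With $\sigma^2=n'p'(1-p')$, the $L^1$ Berry–Esseen inequality [13] gives $\mathbb E|N_{jk}-n'p'-\sigma G_{kj}|\le1$. Writing $\lambda=np_k$, we also have
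$$\mathbb E|n'p'-\lambda|\le\sqrt{\lambda p'},\qquad\mathbb E\big|\sigma/\sqrt\lambda-1\big|\le\mathbb E|\sigma^2/\lambda-1|\le\sqrt{p'/\lambda}+p'.$$
Since $\lambda\ge m^{20}$ and $p'\le2m^{-20}\log m$, it follows that $\mathbb E|Z_{kj}-G_{kj}|=O(m^{-9})$. Apply Markov's inequality to each of the at most $2m^2$ entries. ∎

The exceptional rows can be sparse and skewed. The next lemma shows that imposing them as equalities, together with flatness, has a negligible cost even inside the window.

**Lemma 7 (Exceptional Cells Are Negligible).** *Under (iv), let*
$$\mathcal C=\Big\{v\in\mathbb R^m_+:Z_{\mathcal E}v=0,\ \max_jv_j\le\frac{\log m}{2m}\sum_jv_j\Big\}.$$
*Then w.h.p. $\mathcal C\ne\{0\}$ and $\gamma_k(\mathcal C)\ge\gamma_k(\mathbb R^m_+)-O(m^{-0.2})$ for all $k\ge0$.*

*Proof.* Let $g$ be an independent standard Gaussian vector, and put $f(g)=\|g_+\|^2-\|\Pi_{\mathcal C}g\|^2$.

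*Step 1 (A point of $\mathcal C$ near $g_+$).* We reweight $g_+$ as in linear survey calibration [12]. The columns $\mathbf a_j$ of $Z_{\mathcal E}$ are i.i.d. and centered. Their covariance is $\Sigma=I-(\sqrt{p_kp_l})_{k,l\in\mathcal E}\succeq p_0I$. Also $\mathbb E\|\mathbf a_j\|^2\le r$, and $\mathbb E\|\mathbf a_j\|^4\le5r^2m^{0.6}$ because $\mathbb EZ_{kj}^4\le3+1/(np_k)$. Set
$$\bar{\mathbf a}=\frac1m\sum_j(g_j)_+\mathbf a_j,\qquad\widehat\Sigma=\frac1m\sum_j(g_j)_+\mathbf a_j\mathbf a_j^\top.$$
Let $\widetilde O$ denote a bound in probability up to powers of $\log m$. The moment bounds give
$$\max_j\|\mathbf a_j\|=\widetilde O(m^{0.4}),\qquad\|\bar{\mathbf a}\|=\widetilde O(m^{-0.5}),\qquad\|\widehat\Sigma-\Sigma/\sqrt{2\pi}\|=\widetilde O(m^{-0.2}).$$
So $\eta=\widehat\Sigma^{-1}\bar{\mathbf a}$ exists w.h.p., and $\|\eta\|=\widetilde O(m^{-0.5})$.

Define $v_j=(g_j)_+(1-\langle\mathbf a_j,\eta\rangle)$, with $v=g_+$ if $r=0$. Then $Z_{\mathcal E}v=0$, and $v_j=(1+o_{\mathbb P}(1))(g_j)_+$ uniformly in $j$. Since $\max_jg_j=O_{\mathbb P}(\sqrt{\log m})$ and $\sum_j(g_j)_+\sim m/\sqrt{2\pi}$, we have $v\in\mathcal C$ w.h.p.

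Now $\|\Pi_{\mathcal C}g\|^2=\max_{u\in\mathcal C}(2\langle g,u\rangle-\|u\|^2)$ and $\langle g,v\rangle=\langle g_+,v\rangle$. Hence, w.h.p.,
$$f(g)\le\|v-g_+\|^2\le\|\eta\|^2\sum_jg_j^2\|\mathbf a_j\|^2=\widetilde O(1).$$
In particular, w.h.p. over $Z_{\mathcal E}$, the conditional median of $f(g)$ is at most $m^{0.1}$. Fix such a $Z_{\mathcal E}$.

*Step 2 (From the median to the mean).* Let $D=\mathbb Ef(g)$. We have $\nabla f=2(g_+-\Pi_{\mathcal C}g)$. Moreover $\langle g_+,\Pi_{\mathcal C}g\rangle\ge\langle g,\Pi_{\mathcal C}g\rangle=\|\Pi_{\mathcal C}g\|^2$, so $\|\nabla f\|^2\le4f$. The Gaussian Poincaré inequality gives ${\rm Var}\,f\le4D$. The mean is within one standard deviation of a median, so $D\le m^{0.1}+2\sqrt D$. Thus $D=O(m^{0.1})$. In particular $D<m/2$, so $\mathcal C\ne\{0\}$.

*Step 3 (From the mean to each $k$).* By (4), the nonnegative numbers $\gamma_k(\mathbb R^m_+)-\gamma_k(\mathcal C)$ sum to $D$. Both sequences $\gamma_k$ are nonincreasing. With $h=\lceil m^{0.3}\rceil$,
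$$\gamma_k(\mathcal C)\ge\frac1h\sum_{i=0}^{h-1}\gamma_{k+i}(\mathcal C)\ge\gamma_{k+h}(\mathbb R^m_+)-\frac Dh.$$
By (3), $\gamma_{k+h}(\mathbb R^m_+)\ge\gamma_k(\mathbb R^m_+)-O(h/\sqrt m)$. ∎

*Proof of Proposition 5.* Adding a constant of size $O(m^{-5})$ to every entry of $G$ changes its law by $O(m^{-4})$ in total variation. It adds the same constant to $Gw$ for every $w\in S_m$. We call this the *shift bound*.

**Part (a).** Apply Lemma 3 with $W=S_m$, $a=(\beta-1)m^{-20}$ and $b=1-m^{-20}$, and condition on the sticks. Let the regular cells be the pieces of length at least $m^{20}/n$, and merge everything else into the reference cell. By (S2), $K$ is asymptotically normal with mean and variance $\beta\log n$. In particular, (iv) holds w.h.p., with $\mathcal E=\emptyset$.

If $w$ satisfies (6), then $N_w(I_k)-n|I_k|\le1$ and $n|I'_k|-N_w(I'_k)\le1$ for all $k$. After changing the signs of the rows that come from the left interval, $Z_{\mathcal R}w\ge-m^{-10}$. By Lemma 6, the shift bound, (5) and (3), this has probability at most
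$$\mathbb P\big({\rm Bin}(m-1)\ge{\rm Bin}(K)\big)+o(1),\tag{8}$$
where the binomials are independent. Their difference is asymptotically normal with mean $(m-\beta\log n)/2$ and variance $(m+2\beta\log n)/4\sim\frac34\beta\log n$. So (8) tends to $\Phi(z)$.

**Part (b).** Apply Lemma 3 to the polytope of flat weights, with $(a,b)=(0,\frac12)$ if $\beta=1$ and $(a,b)=(1,1)$ if $\beta=2$.

*Step 1 (Removing tiny pieces).* Call a piece *tiny* if its length is below $m^{-0.6}/n$. By (S1), the total length $\tau$ of the tiny pieces satisfies $\mathbb E[n\tau]\le m^{-0.6}$. So w.h.p. $n\tau\le\frac12$, and at least $m'=m-\lceil m^{0.45}\rceil$ sites have no observation in a tiny piece. Keep the first $m'$ such sites and give the others weight zero.

Given the sticks and this selection, the retained count vectors are i.i.d. multinomial, and each remaining cell $I$ has probability $|I|/(1-\tau)$. The reference cell is $(0,\frac12]$ if $\beta=1$, and the first piece if $\beta=2$. The regular cells are the pieces with length in $[m^{20}/n,m^{-20}]$. All other non-tiny pieces are exceptional.

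By (S1), the expected number of exceptional cells is $O(\log m)$. By (S1) and (S2), $K$ is asymptotically normal with mean and variance $\log n$. So (iv) holds w.h.p. with $m'$ in place of $m$. Take $G$ and $\mathcal C$ from Lemmas 6 and 7, and put $W'=\mathcal C\cap S_{m'}$ and $\varepsilon=(m')^{-5}$. The elements of $W'$ are flat, and $G$ is independent of $W'$.

*Step 2 (The case $\beta=1$).* Suppose that $Z_{\mathcal R}w\ge0$ for some $w\in W'$. Then $N_w(I'_k)\ge n|I'_k|$ on all non-tiny pieces. Hence $\sum_k\xi_w(I'_k)_-\le\frac12+n\tau\le1$, which is (6).

By Lemma 6 it is enough to have $Gw\ge\varepsilon$. By the shift bound, (5) and Lemma 7, this has probability at least $\mathbb P({\rm Bin}(m'-1)\ge{\rm Bin}(K))-o(1)$. Since $m'=m-o(\sqrt m)$, the limit is $\Phi(z)$, as in (8).

*Step 3 (The case $\beta=2$).* Suppose that $Z_{\mathcal R}w=0$ for some $w\in W'$. Then
$$N_w(I_k)=\frac{n|I_k|}{1-\tau}\le(n+1)|I_k|$$
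on the regular and exceptional cells. By subtraction, the same holds on the reference cell. So (6) holds.

On the event of Lemma 6, such a $w$ exists whenever $[-\varepsilon,\varepsilon]^K\subseteq GW'$. Otherwise some $x$ would satisfy $\langle x,Z_{\mathcal R}w\rangle>0$ throughout $W'$, and this fails at a point with $Gw=-\varepsilon\,{\rm sign}(x)$.

We compare this inclusion with the event $0\in GW'$, which has probability $\gamma_K(\mathcal C)$. Let $\bar G$ be the mean of the columns of $G$. Then $GW'=\bar G+H_0$, where the convex set $H_0$ is independent of $\bar G$. For $k\le K$, let $H_k=\{x:x+[-\varepsilon,\varepsilon]e_k\subseteq H_{k-1}\}$, with $e_k$ the $k$th coordinate vector. The inclusion says $-\bar G\in H_K$, and the event $0\in GW'$ says $-\bar G\in H_0$.

Each line parallel to $e_k$ meets $H_{k-1}\setminus H_k$ in length at most $2\varepsilon$. The coordinates of $\bar G$ are independent, with densities at most $\sqrt m$. So the two probabilities differ by at most $2K\varepsilon\sqrt m=o(1)$.

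By Lemma 7 and (3), condition (6) can therefore be met with probability at least $\mathbb P({\rm Bin}(m'-1)\ge K)-o(1)$. The variable ${\rm Bin}(m'-1)-K$ is asymptotically normal with mean $m/2-\log n$ and variance $\frac32\log n$. The limit is again $\Phi(z)$. ∎

*Proof of Theorem 4.* By (7), $q_{m,n}$ is the probability that some $w$ is feasible on $[0,1]$. Proposition 5 with $\beta=2$ gives $q_{m,n}\to\Phi(z)$ under (iii). Adding a site enlarges the hull, so $q_{m,n}$ is nondecreasing in $m$. Since $\Phi$ is a continuous distribution function, the convergence is uniform in $m$. ∎

### 4.3. Implications

Fix $\delta\in(0,1)$ and take
$$m=\big\lceil2\log n+\Phi^{-1}(1-\delta)\sqrt{6\log n}\big\rceil.$$
Then $\mathcal M_{\rm agg}$ is an asymptotically exact $(1-\delta)$-confidence set for $P$. By (2), its worst-case expected losses are simultaneously valid with that probability, even for actions chosen after seeing the data. Replacing the $\mathcal M_j$ by privatized supersets, as in [5], can only increase this probability.

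The added imprecision is small. The upper probability of $A$ under the hull is $\max_j\sup_A\pi_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it exceeds that of one site by $O_{\mathbb P}(\sqrt{(\log\log n)/n})$, uniformly in $A$.

Well below the window, some loss is understated w.h.p. By (7), the understatement is $O_{\mathbb P}(n^{-1/2})$ for losses with values in $[0,1]$. The threshold thus marks the passage from approximate to exact validity.

**Remark 2 (Ties).** If the score has atoms, the randomized probability integral transform gives a uniform array with $V_{j(i)}\le P(B_{ji})$. By Lemma 1, the containment probability is then at least its value under (ii). The confidence statement therefore holds, conservatively, for every $P$.

## 5. Full Conformal Prediction and the Role of Dimension

### 5.1. Setup

We now let the score depend on the data, so that different sites rank outcomes differently.

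**(v)** We have $Y=\mathbb R^d$ with $d$ fixed, $P=\mathcal N(\mu,\sigma^2I_d)$ with $\sigma>0$, and $\psi(y^n,y)=\|y-n^{-1}\sum_iy_i\|^2$.

By equivariance, we take $\mu=0$ and $\sigma=1$. Below, $c$ and $C$ are positive constants depending only on $d$, and $B(x,\rho)$ is a closed ball.

Let $\bar y_j$ be the mean at site $j$, let $e_{ji}=\mathcal Y_{ji}-\bar y_j$, and let $\rho_{j1}\le\dots\le\rho_{jn}$ be the sorted norms of these residuals. Observation $i$ is counted in $\pi_j(\bar y_j+x)$ exactly when $\|(n+1)e_{ji}-x\|\ge n\|x\|$. This holds if $\|x\|\le\|e_{ji}\|$, and it implies $\|x\|\le\frac{n+1}{n-1}\|e_{ji}\|$. So $\pi_j$ lies between the two functions of the form (1) built from
$$B^-_{ji}=B(\bar y_j,\rho_{ji})\qquad\text{and}\qquad B^+_{ji}=B\Big(0,\tfrac{n+1}{n-1}\rho_{ji}+\|\bar y_j\|\Big).\tag{9}$$

Put $F(\rho)=P(B(0,\rho))$, $\vartheta(t)=\arcsin\sqrt t$ and $H=\vartheta\circ F$. Since $H'=F'/(2\sqrt{F(1-F)})$,
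$$H'(\rho)\asymp\rho^{d/2-1}\ \text{ on }(0,1],\qquad H'(\rho)\asymp\rho^{d/2}e^{-\rho^2/4}\ \text{ on }[1,\infty).\tag{10}$$
In particular, $\rho H'(\rho)$ is bounded. Multiplying $\rho$ by $1+O(1/n)$ therefore changes $H$ by $O(1/n)$.

### 5.2. Main Result

**Theorem 8 (The Threshold Halves in Dimensions One and Two).** *Assume (i) and (v). Let $\beta=1$ if $d\le2$, and $\beta=2$ if $d\ge3$. Then*
$$\lim_{n\to\infty}\ \sup_{m\ge1}\left|q_{m,n}-\Phi\Big(\frac{m-\beta\log n}{\sqrt{3\beta\log n}}\Big)\right|=0.$$

The first of two lemmas compares the dependent residual norms with a uniform array.

**Lemma 9 (Decoupling the Residuals).** *Assume (i), (iii) and (v), and let $h=m^{-2}n^{-1/2}$. For each choice of sign, the data can be coupled with a uniform array so that w.h.p.*
$$\pm\big[\vartheta(V_{j(i)})-H(\rho_{ji})\big]\ge h/2\qquad\text{for all }j,i.$$

*Proof.* *Step 1 (All but one of the norms are nearly independent).* The first $n-1$ residuals of a site have density $n^{d/2}\exp(-\frac12\|\sum_{i<n}x_i\|^2)$ with respect to $P^{\otimes(n-1)}$. Let $f$ be its conditional expectation given the norms $\|x_i\|$, which is the likelihood ratio of the norms. Let $O_i$ be independent Haar orthogonal matrices, and put $M=n^{-1}\sum_{i<n}O_i$. A Gaussian integral gives
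$$\mathbb Ef^2=n^d\,\mathbb E\exp\Big(-\tfrac12\Big\|\sum_{i<n}x_i\Big\|^2-\tfrac12\Big\|\sum_{i<n}O_ix_i\Big\|^2\Big)=\mathbb E\det(I-MM^\top)^{-1/2}.$$
The last integrand is at most $n^{d/2}$, since $\|M\|\le1-1/n$. By Hoeffding's inequality, $\mathbb P(\|M\|>\frac12)$ is exponentially small. Also $\mathbb E\|M\|^2\le d/n$. Hence $\mathbb Ef^2=1+O(1/n)$, and the $n-1$ norms are within $O(n^{-1/2})$, in total variation, of an i.i.d. sample from $F$.

*Step 2 (A small shift is undetectable).* For uniform $V$, the density of $\vartheta(V)$ is $\sin2\theta$ on $[0,\pi/2]$. Its squared Hellinger distance from its translate by $h$ is $O(h^2\log(1/h))$. Indeed, the parts within $2h$ of an endpoint contribute $O(h^2)$, and the rest contributes $O(h^2\int_h^1d\theta/\theta)$.

Since $mnh^2\log(1/h)=O(m^{-2})$, we can couple so that w.h.p. $\vartheta(V_{ji})=H(\|e_{ji}\|)\pm h$ for all $j$ and all $i<n$. Draw the $V_{jn}$ independently.

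*Step 3 (The last observation).* At each site, the lists $(\vartheta(V_{ji}))_i$ and $(H(\|e_{ji}\|)\pm h)_i$ now differ only in their last entries. Both last entries lie in $[1/m,\pi/2-1/m]$, except with probability $O(m^{-2})$ per site.

A subinterval of this range of length $h/5$ receives at least $c\sqrt n/m^3$ of the values $\vartheta(V_{ji})$, $i<n$, on average. A union bound shows that w.h.p., at every site, the common entries leave no gap of length $h/2$ in the range. Exchanging one entry within the range then moves each order statistic by at most $h/2$. ∎

The second lemma is needed only for $d\le2$. Put
$$L=m^{0.05},\qquad t_*=\frac{m^{-0.6}}n,\qquad x(t)=\frac{\min(nt,\sqrt{nt})}L,\qquad t^-=t-\frac{x(t)}n.$$

**Lemma 10 (Three Counting Estimates).** *Assume (i), (iii) and (v). Take a uniform array with at most $m$ rows, and a weight vector $w$ that depends only on the positions and values of its entries above $\frac12$. The following hold w.h.p.*

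*(a) If $\xi_w(\frac12)\le0$ and $\max_jw_j\le\omega:=2(\log m)/m$, then $\xi_w(t)\le x(t)/L$ for all $t\in[t_*/2,\frac12]$.*

*(b) $N_j(t)-N_j(t^-)\le C(1+x(t))\log m$ for all $j$ and all $t\in(0,1]$.*

*(c) Every ball $B$ centered at one of the points $\sqrt n\,\bar y_j$ contains at most $C(1+mP(B))\log m$ of these points.*

*Proof.* (a) Condition on the entries above $\frac12$. The others are i.i.d. uniform on $[0,\frac12]$. So $N_w(t)/t$ is a reverse martingale with mean $2N_w(\frac12)\le n+1$, and ${\rm Var}\,N_w(u)\le\omega(n+1)u$. The maximal form of Bernstein's inequality gives
$$\mathbb P\Big(\sup_{u\le t\le1/2}\frac{N_w(t)}t\ge n+1+\frac\zeta u\Big)\le\exp\Big(-\frac{\zeta^2}{2\omega((n+1)u+\zeta/3)}\Big).$$
For $u\ge t_*/2$ and $\zeta=x(u)/(2L)$, the right side is at most $\exp(-cm^{0.2}/\log m)$. Outside this event, the claim holds on $[u,2u]\cap[0,\frac12]$. Only $O(\log n)=O(m)$ dyadic values of $u$ are needed.

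(b) Partition $(0,1]$ at the points $l^2/(nL^2)$, $l\ge0$. The mean count of a row in the $l$th cell is at most $\mu_l=(2l+1)/L^2$. By Chernoff's bound, the count exceeds $6(1+\mu_l)\log m$ with probability at most $m^{-4(1+\mu_l)}$. These probabilities sum to $O(m^{-3}L^2)$ over all rows and cells.

Since $\sqrt{nt}-\sqrt{nt^-}\le1/L$, the interval $(t^-,t]$ meets at most two cells. Both have $l\le L\sqrt{nt}$, and so $\mu_l\le3+2x(t)$.

(c) The points $\sqrt n\,\bar y_j$ are i.i.d. with law $P$. Given one of them, consider the balls centered there whose boundaries pass through the others. Their $P$-measures are i.i.d. uniform. An interval of length $1/m$ contains more than $\log m$ of these values with probability at most $1/\lceil\log m\rceil!=o(m^{-2})$. Take a union bound over $m$ centers and $m$ intervals. ∎

*Proof of Theorem 8.* By monotonicity in $m$, it suffices to prove $q_{m,n}\to\Phi(z)$ under (iii). We may assume $\max_j\|\bar y_j\|\le m/\sqrt n$, which holds w.h.p.

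*Step 1 (Upper bound).* Use Lemma 9 with the plus sign. Let $t=F(\rho)\in T_\beta\cap(0,1)$. By (10), $H'=O(m^{-10/3})$ on the interval $((\rho-1)_+,\rho]$. For $t$ near $1$, this is because $H'\le C(1-t)^{1/6}$ there. For $t$ near $0$, which occurs only if $d\ge3$, it is because $H'\le Ct^{1/2-1/d}\le Ct^{1/6}$ there.

If $B^+_{ji}\not\subseteq B(0,\rho)$, then $\frac{n+1}{n-1}\rho_{ji}\ge\rho-m/\sqrt n$. Therefore
$$H(\rho_{ji})\ge H(\rho)-O(m^{-7/3}n^{-1/2})-O(1/n)>H(\rho)-h/2,$$
and so $V_{j(i)}>t$. Hence $N_j(t)\le\#\{i:B^+_{ji}\subseteq B(0,\rho)\}$.

If $P\in\mathcal M_{\rm agg}$, then (9) and Lemma 1, with $A=B(0,\rho)$, give a $w$ that is feasible on $T_\beta$. Proposition 5(a) yields $q_{m,n}\le\Phi(z)+o(1)$.

*Step 2 (Lower bound for $d\ge3$).* Use Lemma 9 with the minus sign. For $\|u\|\le1$, let $Q_u=\frac12\mathcal N(u,I)+\frac12\mathcal N(-u,I)$. Then $P(B(u,\rho))=Q_u(B(0,\rho))$, and $\chi^2(Q_u\|P)=\cosh(\|u\|^2)-1\le\|u\|^4$.

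The Hellinger distance is at most the square root of the $\chi^2$ divergence, and it contracts under measurable maps. Between Bernoulli laws with parameters $t$ and $t'$, it is comparable to $|\vartheta(t)-\vartheta(t')|$. Thus $|\vartheta(P(B(u,\rho)))-H(\rho)|\le C\|u\|^2$. Since $m^2/n=o(h)$, in every dimension we have w.h.p.
$$P(B^-_{ji})\ge V_{j(i)}\qquad\text{for all }j,i.\tag{11}$$
By (9) and Lemma 1, $P\in\mathcal M_{\rm agg}$ as soon as some $w$ satisfies
$$\sum_jw_j\#\{i:B^-_{ji}\subseteq A\}\le(n+1)P(A)\qquad\text{for all Borel }A.\tag{12}$$
By (11), the left side is at most $N_w(P(A))$. So any $w$ that is feasible on $[0,1]$ will do. For $d\ge3$, Proposition 5(b) completes the proof.

*Step 3 (Choosing weights for $d\le2$).* The expected number of sites with $V_{j(1)}<t_*$ is at most $m^{0.4}$. So w.h.p. there are at least $m'=m-\lceil m^{0.45}\rceil$ other sites. Keep the first $m'$ of them, and replace their entries by $(V_{ji}-t_*)/(1-t_*)$. Given the selection, this is again a uniform array. Inequality (11) still holds, and every retained ball has $P(B^-_{ji})\ge t_*$.

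Apply Proposition 5(b) with $\beta=1$ to this array. With probability at least $\Phi(z)-o(1)$, there is a $w$ that is feasible on $[\frac12,1]$ and has $\max_jw_j\le\omega$. Choose the one of least Euclidean norm. It depends only on the entries above $\frac12$, so Lemma 10 applies.

We verify (12) for this $w$. Let $t=P(A)$. If $t\ge\frac12$, it follows from feasibility. If $t<t_*$, its left side is zero. So assume $t_*\le t<\frac12$, and write $x=x(t)$. For a retained site $j$, let $t_j$ be the measure of the largest ball $B^-_{ji}$ inside $A$, with $t_j=0$ if there is none. Let $J=\{j:t_j>t^-\}$.

*Step 4 (Few sites can nearly fill $A$).* Take two sites in $J$. Let $B$ and $B'$ be their largest balls inside $A$, with radii $\rho\ge\rho'$ and centers at distance $\delta$. Then $P(B\setminus B')\le t-t^-=x/n$.

Both balls have measure in $[t/2,\frac12]$ and centers in the unit ball. They therefore lie in a fixed bounded set, on which the density of $P$ is bounded above and below, and $\rho\ge ct^{1/d}$. Slicing parallel to the line through the centers gives
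$$x/n\ge c\rho^{d-1}\min(\delta,\rho)\ge c\min(t^{1-1/d}\delta,\ t).$$
Since $x/n\le t/L$, it follows for large $n$ that $\delta\le Cxt^{1/d-1}/n$.

The points $\sqrt n\,\bar y_j$, $j\in J$, thus lie in a ball centered at one of them. Its $P$-measure is at most $Cx/\sqrt n$ if $d=1$, and at most $Cx^2/(nt)$ if $d=2$. Both bounds are at most $C\min(1,x)/L$. Since $m\min(1,x)/L\ge m^{0.3}$, Lemma 10(c) gives
$$\sum_{j\in J}w_j\le C\,\frac{\min(1,x)}L\log^2m.$$

*Step 5 (Conclusion).* By (11), the left side of (12) is at most $\sum_jw_jN_j(t_j)$. By Step 4 and Lemma 10(a,b),
$$\begin{aligned}\sum_jw_jN_j(t_j)&\le N_w(t^-)+\sum_{j\in J}w_j\big(N_j(t)-N_j(t^-)\big)\\&\le(n+1)t-x+\frac xL+\frac{Cx\log^3m}L.\end{aligned}$$
For large $n$, this is at most $(n+1)t$, uniformly in $A$. So (12) holds, and $q_{m,n}\ge\Phi(z)-o(1)$. ∎

### 5.3. Implications

The proof shows where the factor $\beta$ comes from. Regions of measure near one demand $\log n$ sites. With a fixed score, regions of measure near zero demand another $\log n$.

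In Full CP the sites center their regions at different means, and this can remove the second demand. Informally, moving a small ball of measure $t$ by $n^{-1/2}$ sweeps over about $\sqrt n\,t^{1-1/d}$ observations, while the sampling noise is $\sqrt{nt}$. The first quantity is larger for $d=1$ and smaller for $d\ge3$. For $d=2$ they are comparable, and averaging over sites reduces the noise enough to decide the matter.

## 6. Conclusion

With a fixed score, a single conformal credal set rarely contains the law of the data, and more data make this rarer. The convex hull of independent conformal credal sets does contain it once their number passes $2\log n$, and the transition has a Gaussian profile. A data-dependent score can change the constant: for the distance to the mean under spherical Gaussian sampling, it is halved exactly in dimensions one and two.

Several questions remain. Our error terms decay only like powers of $\log n$, so useful finite-sample bounds are open. For a fixed score, (7) at least allows $q_{m,n}$ to be simulated by linear programming without knowing $P$. Theorem 8 treats one score and one family of laws, and the threshold for general Bayesian predictive scores is not determined here. Finally, we assumed equal sample sizes and a common law, and heterogeneous sites would need further arguments.
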